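# Tight Bounds on the Number of Probing Buses for Radial Grid Topology Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topology of a radial grid can be recovered by perturbing inverters at its leaves. The leaves, however, belong to the unknown topology. This work determines how many buses have to be probed, under the linearized grid model with noiseless voltage data at all buses. For a known line infrastructure with $K$ open lines, $\max\{K,\lfloor 4(K-1)/3\rfloor\}$ fixed buses distinguish all radial configurations, even if resistances are unknown. This number is the exact worst case for every $K$. Buses can also be chosen sequentially. Suppose resistances are known and distinct, and let $c$ be the fewest buses that would verify the actual configuration in hindsight. The optimal worst-case number of probed buses is then $\Theta(c\log(2K/c))$ in expectation for randomized policies, and $\Theta(K/\log(2K/c))$ for deterministic ones. When neither lines nor resistances are known, every deterministic policy can be forced to probe all buses, whatever the shape of the feeder. A single randomized policy attains the exact optimum for every shape.

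## I. Introduction

Distribution operators need the current feeder topology to monitor and control their grids. In topology *identification*, both the lines and their resistances are sought. In topology *verification*, the installed lines are known and the energized ones have to be found.

Cavraro and Kekatos [1] addressed both tasks by perturbing inverter injections and recording the voltage response. They proved that probing all leaves suffices for identification [1, Th. 1]. Hence, probing all buses that can become leaves suffices for verification [1, Cor. 2]. On a ring of switchable lines, that is every bus except the substation. They also characterized the configurations consistent with given data, gave an example verifiable from one bus, and left the optimal selection of probing buses open.

Subsequent works developed graph algorithms [2] and mixed-integer programs [3] for probing data; see the survey [4]. Their guarantees of complete recovery still presume that the leaves are probed. References [5], [6] bound the number of snapshots rather than the number of actuated buses. The closest placement result is due to Sevlian and Rajagopal [7]: when all loads are known, $K$ line flow sensors are necessary and sufficient for an infrastructure with $K$ independent cycles. We are not aware of a counterpart for probing, which needs no load data.

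This work shows how far the leaf condition can be relaxed. Its contribution has three parts.

1. For identification, the optimal number of sequentially probed buses is found exactly for every feeder shape (Theorem 1).
2. For verification from a fixed placement, the worst-case number of buses is found exactly as a function of $K$ (Theorem 2). It does not depend on the numbers of buses or leaves.
3. For sequential verification with known distinct resistances, randomized and deterministic policies are given together with lower bounds that match up to constants (Theorems 3 and 4). In particular, there are feeders with a single leaf on which a deterministic policy spends $\Omega(K/\log K)$ probes, although $O(\log K)$ random ones suffice on average.

All results concern the noiseless, fully metered model used in the analysis of [1]. The lower bounds for verification allow every spanning tree as a configuration.

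Comparing a sequential policy with the smallest certificate follows work on network discovery [8], [9], which uses shortest-path queries. Our deterministic lower bound adapts the tree embedding method of Friedman and Pippenger [10], with the rollback and connection steps of [11], [12]. It also relies on the Hamiltonicity of expanders [13].

Section II sets up the model, Sections III and IV treat identification and verification, and Section V concludes. Longer proofs appear in the appendix.

Regarding *notation*, calligraphic letters denote sets and graphs. The harmonic numbers are $h_n:=\sum_{i=1}^n 1/i$ with $h_0:=0$. Constants hidden in $O$, $\Omega$, and $\Theta$ are absolute.

## II. Modeling Preliminaries

### A. Probing model

A radial grid is a tree $\mathcal G$ on the buses $\{0,\dots,N\}$, rooted at the substation $0$, with positive line resistances. Let $\mathcal D_n$ be the set of descendants of $n$, including $n$. Let $\mathcal F$ be the set of leaves, and $F:=|\mathcal F|$. The *root path* of $n$ joins $0$ to $n$ and has resistance $\rho(n)$. If $n\wedge m$ is the deepest common ancestor of $n$ and $m$, the linearized sensitivity of the voltage at $n$ to the injection at $m$ is
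$$R_{nm}=\rho(n\wedge m).\tag{1}$$

Perturbing a set $\mathcal C\subseteq\{1,\dots,N\}$ of buses with a probing matrix $\boldsymbol\Delta$ yields the voltage deviations $\mathbf R\mathbf I_{\mathcal C}\boldsymbol\Delta$, where $\mathbf I_{\mathcal C}$ selects the columns indexed by $\mathcal C$ [1]. No design of $\boldsymbol\Delta$ reveals more than $\mathbf R\mathbf I_{\mathcal C}$, and a nonsingular diagonal one reveals all of it. We therefore say that *probing bus $m$* returns column $m$ of $\mathbf R$, and we count the distinct buses probed. Our lower bounds thus also cover repeated and simultaneous perturbations.

A *policy* probes buses one at a time, choosing each from the data collected so far and possibly at random. It may stop only when the data determine the grid.

### B. Skeleton and cells

The *skeleton* of $\mathcal C$ is the subtree formed by bus $0$ and the root paths of the buses in $\mathcal C$. Deleting its lines splits $\mathcal G$ into subtrees, whose bus sets are termed *cells*. Each cell $\mathcal X_u$ contains exactly one skeleton bus $u$, its *head*. Every probed bus is a head. One cell is the parent of another if the same holds for their heads. Cells are the common refinement of the level sets of [1].

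**Lemma 1.** *The data $\mathbf R\mathbf I_{\mathcal C}$ depend only on the skeleton, its resistances, and the cells. Conversely, the data determine the cells and their parent relation.*

*Proof.* For $n\in\mathcal X_u$ and $m\in\mathcal C$ we have $n\wedge m=u\wedge m$, which gives the first claim.

Let $u,u'$ be heads. If $u'\in\mathcal D_u$, then $R_{um}\le R_{u'm}$ for all $m\in\mathcal C$. Otherwise $u\ne0$, and any $m\in\mathcal C\cap\mathcal D_u$ has $R_{um}=\rho(u)>R_{u'm}$. Thus cells are the classes of equal rows, with a zero row for bus $0$, and the entrywise order of the rows gives their ancestry. ∎

## III. Probing Buses for Topology Identification

### A. Problem formulation

In this section, every tree with positive resistances is a candidate grid. The data determine the grid if $\mathcal F\subseteq\mathcal C$ [1, Th. 1]. The condition is also necessary, because the resistance feeding an unprobed leaf does not enter the data. It holds exactly when all cells are singletons, so the operator knows when to stop. The question is how many probes it takes to reach the leaves.

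Consider the *random scan*. It goes through the buses $1,\dots,N$ in uniformly random order, and probes a bus unless it is currently alone in its cell. Define $p_n:=1$ for leaves, and
$$p_n:=1-\int_0^1\prod_{v\text{ child of }n}\bigl(1-t^{|\mathcal D_v|}\bigr)\,dt$$
for the other buses. Set $\eta(\mathcal G):=\sum_{n=1}^Np_n$. A *relabeling* of $\mathcal G$ permutes the names $1,\dots,N$.

### B. Optimality analysis

**Theorem 1.** *For every radial grid $\mathcal G$:*

*i) The random scan identifies $\mathcal G$ with $\eta(\mathcal G)$ probes in expectation.*

*ii) Every policy needs at least $\eta(\mathcal G)$ probes in expectation on some relabeling of $\mathcal G$.*

*iii) Every deterministic policy probes all $N$ buses on some relabeling of $\mathcal G$.*

*iv) $\eta(\mathcal G)\le F(2+\ln(N/F))$. If $\mathcal G$ consists of $F$ equally long paths leaving the substation, then $\eta(\mathcal G)=Fh_{N/F}$.*

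*Proof.* Fix $\mathcal C$ and an order of the buses outside $\mathcal C\cup\{0\}$. Call such a bus $n$ a *record* if it is a leaf, or if it has a child $v$ such that $\mathcal D_v$ contains no bus of $\mathcal C$ and no bus preceding $n$. Let $\psi(\mathcal C)$ be the expected number of records under a uniform order.

Generate the order by independent uniform times in $[0,1]$. If $n$ has time $1-t$, all of $\mathcal D_v$ comes later with probability $t^{|\mathcal D_v|}$, independently across children. Hence $\psi(\emptyset)=\eta(\mathcal G)$.

*i)* An unprobed bus $n\neq0$ is alone in its cell exactly when it is not a leaf and each of its child subtrees contains a probed bus. The first scanned bus of any subtree is therefore probed. It follows that the scan probes precisely the records for $\mathcal C=\emptyset$. These include all leaves.

*ii)* A child subtree of $n$ without probed buses lies in the cell of $n$. So whether $n$ is a record depends only on the order within its cell.

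Let $\mathcal X$ be a cell with at least two buses. The first bus $m$ of $\mathcal X\setminus(\mathcal C\cup\{0\})$ is a record, and the other records are exactly those for $\mathcal C\cup\{m\}$. For $m$ uniform in that set, we obtain
$$\mathbb E\,\psi(\mathcal C\cup\{m\})=\psi(\mathcal C)-1.\tag{2}$$
Probing a bus that is alone in its cell leaves $\psi$ unchanged.

Relabel $\mathcal G$ uniformly at random and fix the random choices of the policy. Condition on the positions of the names probed so far and on the set of names in each cell. By Lemma 1, permuting unprobed names within cells changes no past answer. The next name probed thus has a uniform position among the unprobed positions of its cell, excluding the substation.

By (2), $|\mathcal C|+\psi(\mathcal C)$ is a bounded submartingale. It starts at $\eta(\mathcal G)$, and $\psi(\mathcal C)=0$ once $\mathcal F\subseteq\mathcal C$. Hence $\mathbb E|\mathcal C|\ge\eta(\mathcal G)$ on average over relabelings, and so for one of them.

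*iii)* We keep the bus set of the skeleton equal to $\mathcal C\cup\{0\}$. When the policy selects a new name in $\mathcal X_u$, swap it with the name of a child of $u$ in $\mathcal X_u$. No past answer changes. The policy stops only when the skeleton is all of $\mathcal G$, and then $|\mathcal C|=N$.

*iv)* A bus with at most one child has $p_n=1/|\mathcal D_n|$. Fewer than $F$ buses have more children, and each has $p_n\le1$. Partition the $N$ buses into $F$ descending paths that end at leaves. On a path of $\ell$ buses, $\sum_n1/|\mathcal D_n|\le h_\ell\le1+\ln\ell$. Concavity of the logarithm gives the bound. For $F$ equal paths, each contributes exactly $h_{N/F}$. ∎

## IV. Probing Buses for Topology Verification

### A. Problem formulation

The *infrastructure* is a known connected simple graph $\mathcal H$ on $\{0,\dots,N\}$ with $N+K$ lines. A *configuration* $\mathcal G$ is any spanning tree of $\mathcal H$, and the remaining $K$ lines are *open*. A set $\mathcal C$ *verifies* $\mathcal G$ if no other configuration yields the same data. Sequential policies will use the following condition from [1].

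**Assumption 1.** *The line resistances of $\mathcal H$ are known and distinct.*

An open line $f$ closes a cycle $\mathcal Z_f$ with $\mathcal G$. Its *apex* is the deepest common ancestor of its ends. Its *top lines* are the one or two energized lines of $\mathcal Z_f$ at the apex. Call $f$ *resolved* if its ends lie in different cells. Equivalently, the skeleton contains a line of $\mathcal Z_f$, and hence a top line of $f$. The next lemma restates [1, Th. 2] in these terms.

**Lemma 2.** *Under Assumption 1, the data determine the skeleton, and $\mathcal C$ verifies $\mathcal G$ if and only if all open lines are resolved.*

*Proof.* Sort the distinct values of column $m$ together with zero. Their successive differences are the resistances on the root path of $m$, and these identify its lines. By Lemma 1, the consistent configurations consist of the skeleton and any spanning tree of each induced graph $\mathcal H[\mathcal X_u]$. The choice is unique exactly when no cell contains an open line. ∎

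For $K\ge1$, let $c(\mathcal G)$ be the size of a smallest set verifying $\mathcal G$ under Assumption 1. No policy can use fewer probes. Moreover, $1\le c(\mathcal G)\le\min\{K,F\}$, since an open line is resolved by probing an end other than its apex.

### B. Fixed placements

We first seek one set of buses that works for all configurations. Define
$$\varphi(K):=\max\left\{K,\left\lfloor\tfrac{4(K-1)}3\right\rfloor\right\}.$$
A bus $u$ on a cycle $\mathcal Z$ of $\mathcal H$ is an *entry* of $\mathcal Z$ if some path from $0$ to $u$ meets $\mathcal Z$ only at $u$. We say that $\mathcal C$ *guards* $\mathcal H$ if, for every cycle $\mathcal Z$ and each of its entries $u$, the set $\mathcal C$ contains a bus of $\mathcal Z$ other than $u$. The next two lemmas are proved in the appendix.

**Lemma 3.** *If $\mathcal C$ guards $\mathcal H$, the cells and their parent relation determine the configuration.*

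**Lemma 4.** *Every infrastructure is guarded by a set of at most $\varphi(K)$ buses, which can be found in polynomial time.*

**Theorem 2.** *Let $K\ge1$.*

*i) Every infrastructure with $K$ open lines has a set of at most $\varphi(K)$ buses whose probing data determine every configuration, even if the positive resistances are unknown.*

*ii) There is a planar infrastructure with $K$ open lines on which no set of fewer than $\varphi(K)$ buses verifies all configurations, for any known resistances.*

*Proof.* Claim i) follows from Lemmas 1, 3, and 4.

For ii), suppose two buses of a triangle lie outside $\mathcal C\cup\{0\}$, and that deleting them leaves $\mathcal H$ connected. Take a spanning tree of the rest and add any two lines of the triangle. The three resulting configurations have the same skeleton and cells, so they yield the same data.

Consequently, $K$ triangles sharing only the substation require $K$ probing buses. This settles the case $\varphi(K)=K$.

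Otherwise, write $K=3j+1+i$ with $j\ge1$ and $i\in\{0,1,2\}$. A *unit* consists of two triangles $\{x,y,z\}$ and $\{x',y',z'\}$ together with the lines $(y,y')$ and $(z,z')$. Connect $j$ units in a ring through the substation, using the lines
$$(0,x_1),\ (x_1',x_2),\ \dots,\ (x_{j-1}',x_j),\ (x_j',0).$$
Attach $i$ more triangles at the substation. The graph is planar, and has $N=6j+2i$ and $9j+1+3i=N+K$ lines.

Deleting any two buses of a triangle in a unit leaves the graph connected. Each of these $2j$ disjoint triangles therefore needs two probing buses, and each extra triangle needs one. The total is $4j+i=\lfloor4(K-1)/3\rfloor$. ∎

**Example 1.** We have $\varphi(K)=K$ for $K\le6$. The 33-bus system of [14] has five tie lines, so five inverters distinguish all of its radial configurations. On the other hand $\varphi(7)=8$, so the count $K$ found for flow sensors in [7] does not carry over to probing.

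Lemma 3 uses only comparisons between entries of the same column. As in [2], these are unaffected by entrywise errors below $r_{\min}/4$, where $r_{\min}$ is a known lower bound on the resistances.

### C. Sequential policies

A particular configuration may have $c(\mathcal G)$ far below $K$. We next ask how closely a policy can approach $c(\mathcal G)$ without knowing it.

Let $K_u$ be the number of unresolved lines in $\mathcal X_u$, and $\kappa:=\sum_uK_u$. These numbers are known, because $K_u$ is the cycle rank of $\mathcal H[\mathcal X_u]$. A cell is *active* if $K_u\ge1$. Its *core* is obtained from $\mathcal H[\mathcal X_u]$ by repeatedly deleting buses of degree one other than $u$. The core is connected. It contains all cycles of $\mathcal H[\mathcal X_u]$ and all paths of $\mathcal H[\mathcal X_u]$ between core buses.

The head and the buses of core degree at least three are *junctions*. They split the lines of the core into *chains*, which are paths or cycles with junctions only at their ends.

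**Policy R.** While an active cell exists:

1. Choose a chain uniformly among all cores, and probe both ends of one of its lines.
2. If a line of that chain is now seen to be open, probe both of its ends.

Requests to probe the substation or an already probed bus are skipped.

**Theorem 3.** *Under Assumption 1, Policy R verifies any configuration with $c(\mathcal G)=c$ using at most*
$$8c\,\bigl(1+\ln(K/c)\bigr)$$
*probes in expectation. Conversely, for all $1\le c\le K$ there is a planar infrastructure with at most $K$ open lines on which every policy needs, in expectation, at least*
$$\max\left\{c,\ \frac c2\left\lfloor\log_2\left(1+\frac K{3c}\right)\right\rfloor\right\}$$
*probes for some configuration with $F=c(\mathcal G)=c$.*

For a deterministic policy, give each core bus $v$ a weight. Let $o(v)$ be its core degree if $v$ is a head, and its core degree minus one otherwise. Set $w(v):=o(v)-1\ge0$, and $w(v):=0$ outside the cores. The weight of a path is the total weight of its buses, ends included.

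**Policy D.** While an active cell exists, take the cell $\mathcal X_u$ with the largest $K_u$.

1. Probe a core bus $x\ne u$ whose lightest core path from $u$ is as heavy as possible. Let $(u,v)$ be the first line of the revealed path from $u$ to $x$.
2. If a line other than $(u,v)$ joins $\mathcal D_v$ to a bus $y\in\mathcal X_u\setminus\mathcal D_v$, probe one such $y$, unless $y=u$.

Here $\mathcal X_u$ is the cell at the start of the round. The set $\mathcal D_v=\{n:R_{nx}>R_{ux}\}$ is known after step 1.

**Theorem 4.** *Under Assumption 1, Policy D verifies any configuration with $c(\mathcal G)=c$ using*
$$O\!\left(\frac K{\log(2K/c)}\right)$$
*probes. Conversely, for all $1\le c\le K$ there is an infrastructure with at most $K$ open lines on which every deterministic policy needs $\Omega(K/\log(2K/c))$ probes for some configuration with $F=c(\mathcal G)=c$.*

Both theorems are proved in the appendix. For $c=1$, deterministic sequential selection saves only a logarithmic factor over a fixed placement in the worst case, while randomization reduces the count to $O(\log(2K))$.

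The upper bounds of this section need inverters only at buses that can become leaves. Any other bus $m\ne0$ is a cut vertex of $\mathcal H$, and it separates the substation from some possible leaf $m'$. In every configuration $R_{nm}=\min\{R_{nm'},R_{mm'}\}$, so $m'$ can be probed instead of $m$.

## V. Conclusions

The number of buses needed for grid probing has been characterized for noiseless, fully metered radial grids. Without infrastructure information, the leaves have to be found, and a random scan does so optimally. With a known infrastructure, $\varphi(K)$ fixed inverters always suffice and are sometimes necessary. Under Assumption 1, a randomized policy comes within a logarithmic factor of the best choice in hindsight, and no deterministic policy can do so on all infrastructures.

The deterministic lower bound uses nonplanar graphs and large constants, and its planar counterpart remains open. Tight counts under noise or partial metering are also left for future work.

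## Appendix

### Proof of Lemma 3

We recover the heads from the top down, starting with bus $0$. Let $\mathcal X$ be a cell whose parent has the known head $u$. If $\mathcal X$ contains a probed bus, that bus is its head.

Otherwise, we claim that only one bus of $\mathcal X$ is adjacent to $u$ in $\mathcal H$, so that it must be the head. Two such buses, joined within the connected set $\mathcal X$, would form a cycle with $u$. The root path of $u$ avoids $\mathcal X$, so $u$ would be an entry. No other bus of this cycle is probed, which contradicts guarding. The skeleton is thus determined.

Suppose next that some $\mathcal H[\mathcal X_u]$ contains a cycle. A bus $u'$ of minimum depth on it is an entry. A probed bus on the cycle can only be the head $u$, in which case $u=u'$. This again contradicts guarding. Every cell therefore induces a tree, all of whose lines are energized. ∎

### Proof of Lemma 4

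We use induction on the number of buses. A single bus needs no probe. Apply one of the following reductions if possible.

- **r1)** Delete a non-root bus of degree one.
- **r2)** If a non-root bus of degree two has nonadjacent neighbors, replace it by a line between them.
- **r3)** If a non-root bus $t$ of degree two has adjacent neighbors, delete $t$ and put it in $\mathcal C$.
- **r4)** If the root has degree one, delete it and make its neighbor the root.

The graph remains simple and connected. Rule r3 lowers $K$ by one, and the others preserve it. Since $\varphi(K-1)+1\le\varphi(K)$, it suffices to check that a guard of the reduced graph, together with $t$ under r3, guards $\mathcal H$.

Take a cycle $\mathcal Z$, an entry $u$, and a path witnessing that entry. The deleted bus is not $u$, because a non-root entry has degree at least three and a root of degree one lies on no cycle. If r3 deletes a bus $t$ of $\mathcal Z$, then $t$ is the required probing bus. In every other case, omit the deleted bus from the cycle or path containing it. This gives a cycle of the reduced graph with entry $u$, all of whose buses lie on $\mathcal Z$. The reduced guard supplies the required bus.

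If no reduction applies, the root has degree at least two and all other buses have degree at least three. Let $n_3$ non-root buses have degree three, and let $n_4$ have larger degree. Then
$$2K=\deg(0)+\sum_{n\ne0}(\deg(n)-2)\ge2+n_3+2n_4.$$

The $n_3$ buses induce a graph of maximum degree at most three. It contains no complete graph on four vertices, since $\mathcal H$ is connected. By Brooks' theorem, such a graph has a proper three-coloring, and the proof in [15] finds one in polynomial time. Let $\mathcal C$ contain all non-root buses except a largest color class. Then
$$|\mathcal C|\le\tfrac23n_3+n_4\le\tfrac23(n_3+2n_4)\le\tfrac43(K-1).$$

If a cycle contains the root, the root is its only entry. Removing an entry from any cycle therefore leaves a line between two non-root buses. One of its ends is in $\mathcal C$, so $\mathcal C$ guards $\mathcal H$. ∎

### Proof of Theorem 3

*Upper bound.* Suppose a core has $a$ junctions besides its head, and $b$ chains. Then $b=a+K_u$ and $2b\ge3a$, so $b\le3K_u$. The total number $\theta$ of chains is thus at most $3\kappa$.

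An unresolved line $f$ lies in a chain, and $\mathcal Z_f$ contains that entire chain. Hence no chain contains two open lines. If the chain of $f$ is chosen, step 1 either probes both ends of $f$ or adds a line of $\mathcal Z_f$ to the skeleton. Then $f$ is recognized as a non-skeleton line between different cells, and step 2 probes its ends. So each unresolved line is selected with probability $1/\theta$, and the expected cost of a round is at most
$$2+2\kappa/\theta\le8\kappa/\theta.\tag{3}$$

Fix a verifying set $\mathcal C^*$ of size $c$. Assign each open line $f$ to a bus $m\in\mathcal C^*$ whose root path contains a top line $g_f$ of $f$. By minimality, each $m$ receives at least one line. Order the lines assigned to $m$ by increasing depth of $g_f$.

Probing both ends of $f$ puts $g_f$ and all lines above it in the skeleton. This resolves $f$ and all earlier lines of its group. Let $n_m$ count the unresolved lines in group $m$, and set $\Phi:=\sum_mh_{n_m}$. The expected decrease of $\Phi$ in a round is at least
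$$\frac1\theta\sum_m\sum_{i=1}^{n_m}\bigl(h_{n_m}-h_{n_m-i}\bigr)=\frac1\theta\sum_mn_m=\frac\kappa\theta.$$
By (3), the expected total cost is at most eight times the initial $\Phi$. By concavity, that value of $\Phi$ is at most $c(1+\ln(K/c))$.

*Lower bound.* If $K<3c$, take $c$ triangles at the substation, each operated as a path starting there. Otherwise, let $j:=\lfloor\log_2(1+K/(3c))\rfloor\ge1$.

Define two-terminal graphs $\mathcal B_i$ recursively. The graph $\mathcal B_0$ is one bus serving as both terminals. For $i\ge1$, join two copies of $\mathcal B_{i-1}$ in series by a line, and call the outer terminals $a',b'$. Add new terminals $a,b$, adjacent to each other and to both $a'$ and $b'$.

Thus $\mathcal B_i$ is a complete graph on four vertices with one edge replaced by the series connection. By induction, it is planar with its terminals on a common face, and has cycle rank $3(2^i-1)$. It also has a Hamiltonian path $a,a',\dots,b',b$. Fix one and call it the *crossing path*.

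Starting at either terminal of $\mathcal B_i$ with $i\ge1$, generate a random Hamiltonian path as follows. Move to the other terminal, and toss a fair coin to choose $a'$ or $b'$. Traverse the chosen copy by its crossing path, move to the other copy, and continue recursively there. This uses $i$ coins, and distinct outcomes give distinct paths.

Connect one terminal of each of $c$ copies of $\mathcal B_j$ to the substation, and generate their paths independently. There are at most $K$ open lines. The configuration has $c$ leaves and each copy needs a probe, so $c(\mathcal G)=c$.

To answer a probe at $x$, expose the coins of its copy in order until the path is known up to $x$. This determines the column of $x$, because all remaining buses of the copy are its descendants. Whenever another coin is needed, $x$ lies in one of the two subcopies between which that coin chooses. With probability $1/2$ that subcopy is crossed, and no further coin is needed. Conditionally on the past, a probe thus exposes at most two new coins in expectation.

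The policy cannot stop while a coin is unexposed. Its expected number of probes is therefore at least $cj/2$ on average over these configurations, and so on one of them. ∎

### Proof of Theorem 4: upper bound

Fix a verifying set $\mathcal C^*$ of size $c$, with skeleton $\mathcal S^*$. Summing degrees shows that the core of $\mathcal X_u$ has total weight $2K_u-1$. We establish four facts.

*a) The revealed path from $u$ to $x$ has weight at least $\log_2(2K_u)$.*

Take a tree of lightest paths from $u$ in the core. Replace each of the other $K_u$ core lines by two pendant stubs, one at each end. Every core bus $z$ now has $o(z)\ge1$ children, and the leaves are the $2K_u$ stubs. Descend from $u$, always moving to a child whose subtree has the most stubs. The product of $o(z)$ over the visited buses is at least $2K_u$.

Since $w(z)\ge\log_2o(z)$, the lightest path to the last visited bus has weight at least $\log_2(2K_u)$. If that bus is $u$, every path from $u$ has at least this weight. By the choice of $x$, so does every core path from $u$ to $x$, including the energized one.

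*b) Weights never increase.*

The bus $y$ is an end of an unresolved line, so both $x$ and $y$ lie in the core. Hence all new heads do too. In the new cores, any bus outside the old core would have degree at least two. The first such bus deleted in the old pruning would give a contradiction. So the new cores lie within the old one. A new head also loses the line to its parent, so its value $o$ does not increase.

*c) Each round adds to the skeleton a line of $\mathcal S^*$ from $u$ to a child of $u$.*

If $y$ exists, the line joining it to $\mathcal D_v$ was unresolved and has apex $u$. Its top lines were outside the skeleton before the round and are inside afterwards. One of them belongs to $\mathcal S^*$.

If $y$ does not exist, $(u,v)$ is a bridge of the core. All core buses in $\mathcal D_v$ have core degree at least two, so $\mathcal D_v$ contains a cycle and hence an open line. A top line of that open line belongs to $\mathcal S^*$, and therefore so does $(u,v)$.

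*d) At most $c$ cells are active.*

An unresolved line has a top line in $\mathcal S^*$ outside the current skeleton. The subtree below that top line lies in the same cell and contains a bus of $\mathcal C^*$.

Call a round *fresh* if its head $u$ was not used in an earlier round. By c), the rounds using $u$ are at most as many as its children in $\mathcal S^*$. Since $\mathcal S^*$ has at most $c$ leaves, at most $c-1$ rounds are not fresh.

A bus lies on the step-1 paths of at most two fresh rounds: once when it joins the skeleton, and once as the head. By b), from any moment with $\kappa$ unresolved lines, the paths of all later fresh rounds have total weight at most $4\kappa$.

While $\kappa\ge\sqrt{Kc}$, facts a) and d) give each path a weight of at least $\frac12\log_2(4K/c)$. Afterwards, each path has weight at least one. The number of rounds is therefore at most
$$\frac{8K}{\log_2(4K/c)}+4\sqrt{Kc}+c=O\!\left(\frac K{\log(2K/c)}\right).$$
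Each round uses at most two probes. ∎

### Proof of Theorem 4: lower bound

An adversary will build a feeder with one leaf. It extends a path to each probed bus using few buses, while keeping the unused part of the graph Hamiltonian.

Write $\Gamma(\mathcal X)$ for the set of vertices having a neighbor in $\mathcal X$. A graph on $n'\ge3$ vertices is a *$\gamma$-expander* if:

- $|\Gamma(\mathcal X)\setminus\mathcal X|\ge\gamma|\mathcal X|$ whenever $|\mathcal X|<n'/(2\gamma)$; and
- any two disjoint sets of size at least $n'/(2\gamma)$ are joined by an edge.

By [13, Th. 1.4], for every sufficiently large $\gamma$, every $\gamma$-expander has a Hamiltonian cycle. Fix such an integer $\gamma\ge4$.

*Step 1: The infrastructure.* Let $s=2^d$ be large and $n:=6\gamma s$. Draw a random graph on $n$ vertices with edge probability $2n/s^2$. The probability that some two disjoint $s$-sets are not joined is at most $3^ne^{-2n}<1/2$. The expected number of edges is $O(s)$. By Markov's inequality, some graph with $O(s)$ edges has all such pairs joined. In that graph, for any vertex set $\mathcal U$,
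$$|\Gamma(\mathcal X)\cap\mathcal U|>|\mathcal U|-2s\quad\text{whenever }|\mathcal X|\ge s.\tag{4}$$
Indeed, fewer than $s$ vertices outside a given $s$-subset of $\mathcal X$ have no neighbor in that subset.

Let $\mathcal W$ be a largest set, possibly empty, with $|\mathcal W|\le3s$ and $|\Gamma(\mathcal W)\setminus\mathcal W|\le(\gamma+2)|\mathcal W|$. Since $n-5s\ge3s(\gamma+2)$, inequality (4) forces $|\mathcal W|<s$. Let $\mathcal X$ be disjoint from $\mathcal W$ with $|\mathcal X|\le2s$. Maximality, applied to $\mathcal W\cup\mathcal X$, gives
$$|\Gamma(\mathcal X)\setminus\mathcal W|\ge(\gamma+2)|\mathcal X|.\tag{5}$$
Delete $\mathcal W$, call the remaining graph $\mathcal J$, and choose any of its vertices as the substation. Step 5 will show in particular that $\mathcal J$ is connected.

*Step 2: Safe states.* A state consists of a set $\mathcal U$ of *free* vertices and an integer *quota* $0\le q(v)\le\gamma+2$ for each vertex of $\mathcal J$. It is *safe* if
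$$\sigma(\mathcal X):=|\Gamma(\mathcal X)\cap\mathcal U|-\sum_{v\in\mathcal X}q(v)\ge0\quad\text{for all }|\mathcal X|\le2s.$$
Initially all vertices are free and all quotas equal $\gamma+2$. This state is safe by (5). Step 4 will ensure throughout that
$$|\mathcal U|\ge(2\gamma+6)s.\tag{6}$$

Call $\mathcal X$ *tight* if $|\mathcal X|\le2s$ and $\sigma(\mathcal X)=0$. By (4) and (6), tight sets have fewer than $s$ vertices. The function $\sigma$ is submodular, so in a safe state unions of tight sets are tight. Three operations preserve safety.

**Extension.** If $q(v)\ge1$, some free neighbor $z$ of $v$ can be taken out of $\mathcal U$ while $q(v)$ is lowered by one.

To see this, let $\mathcal A$ be the union of the tight sets avoiding $v$. As $\sigma(\mathcal A)=0$ and $\sigma(\mathcal A\cup\{v\})\ge0$, vertex $v$ has a free neighbor $z\notin\Gamma(\mathcal A)$. Sets containing $v$ are compensated by the lower quota. Tight sets avoiding $v$ lose no neighbor. All other sets have slack.

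**Rollback.** An earlier extension from $v$ to $z$ can be undone by returning $z$ to $\mathcal U$ and raising $q(v)$ by one. Every set containing $v$ gains the free neighbor $z$.

**Removal.** Any prescribed free vertex can be taken out of $\mathcal U$ while at most one quota is lowered by one. We call this decrement a *hit*.

To see this, let $\sigma'$ be the surplus after the vertex is taken out. On sets of size at most $2s$ we have $\sigma'\ge-1$, and the violated sets were tight. If $\mathcal X$ and $\mathcal Y$ are violated, submodularity gives
$$\sigma'(\mathcal X\cap\mathcal Y)\le-2-\sigma'(\mathcal X\cup\mathcal Y)\le-1.$$
So if there are violated sets, their common intersection is violated. It contains a vertex of positive quota, and lowering that quota repairs them all.

*Step 3: Connecting two vertices.* Let $a,b$ be distinct non-free vertices with positive quotas, and let all free vertices have quota at least two. Extend once from $a$. From the new vertex, use extensions to grow a complete binary tree with $s$ leaves. Do the same from $b$. This takes fewer than $4s$ free vertices.

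An edge joins the two sets of leaves. It completes a path from $a$ to $b$ with $2d+2$ inner vertices. Roll back all extensions off this path. The state is safe, the quotas of $a$ and $b$ have dropped by one, and every vertex still free has its previous quota.

*Step 4: The adversary.* The adversary keeps a path $\mathcal Q$ from the substation, consisting of the non-free vertices. Between probes the state is safe, the last vertex of $\mathcal Q$ has quota at least $\gamma-2$, and all free vertices have quota at least $\gamma+1$.

To *visit* a free vertex $x$ of quota at least $\gamma$, apply a removal to $x$ and connect the end of $\mathcal Q$ to it by Step 3. After the possible hit, both ends have quota at least $\gamma-3\ge1$, and free vertices have quota at least $\gamma$. The connection is therefore possible, and leaves $x$ with quota at least $\gamma-2$.

At most one free vertex now has quota $\gamma$. If there is one, visit it next and call this visit *forced*. Repeat until there is none.

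The adversary starts by applying a removal to the substation and making any forced visits. When a free bus is probed, it visits that bus and makes any forced visits. Every probed bus then lies on $\mathcal Q$. Its column is reported as if all free buses descend from the end of $\mathcal Q$. This answer is correct for every Hamiltonian path beginning with $\mathcal Q$.

Each forced visit is due to two hits on its own vertex, and each removal causes at most one hit. While the first $p$ probes are being handled, the number $M$ of removals thus satisfies $M\le1+p+M/2$. Hence
$$|\mathcal Q|\le2(p+1)(2d+3)\le s\quad\text{for }p\le p_0:=\left\lfloor\frac s{4d+6}\right\rfloor-1.$$
Counting $\mathcal W$, $\mathcal Q$, and the temporary trees gives $|\mathcal U|\ge n-6s$. This maintains (6) through the first $p_0$ probes.

*Step 5: Completing the feeder.* Between these probes, $\mathcal J[\mathcal U]$ is a $\gamma$-expander. Let $\mathcal X\subseteq\mathcal U$. If $|\mathcal X|\le2s$, safety gives at least $\gamma|\mathcal X|$ free neighbors outside $\mathcal X$. If $2s<|\mathcal X|<|\mathcal U|/(2\gamma)$, inequality (4) gives more than $|\mathcal U|-2|\mathcal X|\ge\gamma|\mathcal X|$ of them. The edge condition holds because $|\mathcal U|/(2\gamma)\ge s$.

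So $\mathcal J[\mathcal U]$ has a Hamiltonian cycle. The end of $\mathcal Q$ has positive quota and hence a free neighbor. Entering the cycle there and following it in either direction gives two Hamiltonian paths of $\mathcal J$ consistent with all answers. Thus $p_0$ probes do not suffice.

Finally, take $c$ copies of $\mathcal J$ sharing only the substation. A probe in one copy gives zero response in the others. Run the adversary separately in each copy, and fix a completion there after $p_0$ probes. The policy must use at least $c(p_0+1)=\Omega(cs/\log s)$ probes. The resulting configuration has $F=c(\mathcal G)=c$.

The infrastructure has at most $\beta cs$ open lines for an absolute constant $\beta$. If $K/c$ is large, choose $s$ as the largest power of two with $\beta cs\le K$. If $K/c$ is bounded, $c$ triangles at the substation already require $c=\Omega(K/\log(2K/c))$ probes. ∎
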